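# How many simplices does a test of concavity need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incomplete simplex tests for concavity of a regression function in $\mathbb R^d$ examine a sample of Jensen inequalities chosen without the responses. We determine the best uniform separation rate of tests that are nondecreasing in $m$ such simplex statistics. We assume $n$ observations with standard Gaussian errors, a design density bounded above and below, $d\ge2$, and alternatives of Hölder smoothness $s\ge1$ that violate concavity in the interior of the design region. The rate is exact up to constants, except for a logarithmic gap when $d\ge3$ and $s=2d/(d-1)$. It contains a computational term $m^{-(s\wedge2)/(2d-2)}$. Consequently, for $s=2$, order $n$ simplices attain the rate of an unlimited budget if and only if $d\le6$, and the smallest power of $n$ that suffices in every dimension is $n^2$. Moreover, however smooth the alternatives are, no test that is valid for all concave functions separates faster than $n^{-2/(d+3)}$.

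## 1 Introduction

We study how many inequalities must be examined to test whether a regression function of several variables is concave. The observations are

$$Y_i=f(V_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with covariates in $\Omega=[0,1]^d$. The null hypothesis is that $f$ is concave on $\Omega$. Fix a compact convex set $\mathcal V\subset(0,1)^d$ with nonempty interior. We measure departures from the null by

$$\Delta(f):=\sup_{a,b\in\mathcal V,\ \lambda\in[0,1]}\big\{\lambda f(a)+(1-\lambda)f(b)-f(\lambda a+(1-\lambda)b)\big\}.$$

Up to factors depending on $d$, this is the uniform distance on $\mathcal V$ from $f$ to the concave functions [12, Proposition 2.3].

### 1.1 Incomplete simplex statistics

Call $\iota=(i_0,\dots,i_{d+1})$ a *simplex* if $V_{i_1},\dots,V_{i_{d+1}}$ are affinely independent and $V_{i_0}=\sum_{j\ge1}\lambda_jV_{i_j}$ with positive weights summing to one. The simplex statistic of Abrevaya and Jiang [1] is

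$$w_\iota(Y):=\sum_{j=1}^{d+1}\lambda_jY_{i_j}-Y_{i_0}.$$

Under the null its conditional mean is nonpositive, with no smoothness assumption.

There are order $n^{d+2}$ simplices. The stratified incomplete local simplex (SILS) test of Song, Chen and Kato [16] samples them without reference to the responses. With the recommended tuning, its statistic needs $O(n^2)$ evaluations in every dimension. It is consistent against alternatives with local convex curvature. This leaves open how much power any sampling plan of a given size can deliver.

### 1.2 Our contributions

Our assumptions are those listed in the abstract. Put $\beta:=s\wedge2$ and $s_*:=2d/(d-1)$.

**Computational contributions.** A test that is nondecreasing in simplex statistics chosen without the responses needs at least order $\rho^{-(2d-2)/\beta}$ of them to detect $\Delta(f)\ge\rho$. The same bound holds for the number of nonnegative linear combinations of simplex statistics, however many terms each contains. We construct a test whose separation rate is the sum of this computational term and a statistical term. This gives the optimal rate for every budget, apart from the logarithmic gap at $s=s_*$, $d\ge3$.

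**Statistical contributions.** The exponent of the statistical term stops improving at $s=s_*$, where it equals $2/(d+3)$. This limit applies to all tests that are valid for every concave function. For $d\ge3$ and $s>s_*$, the minimax rate over such tests is $n^{-2/(d+3)}$. Requiring monotonicity then costs exactly a factor $(\log n)^{2/(d+3)}$.

**Technical contributions.** The lower bounds use functions that can be made concave by a change inside one thin tube. For the upper bound, we express second differences averaged over any tube through one small set of simplices. The tool is a martingale on the design points that follows a dyadic martingale on the axis of the tube.

### 1.3 Related work

Separation rates for univariate shape restrictions are studied in [3, 8, 11], and a multivariate projection test is given in [9]. For $1<s\le2$, the rate $(\log n/n)^{s/(2s+d)}$ is the width of the confidence bands for convex functions in [7]. We claim no novelty for that term.

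Discrete convexity constraints have also been studied in numerical analysis [12, 13, 14]. The closest upper bound is due to Mérigot and Oudet [12]. They certify that a Lipschitz function is within $O(\rho)$ of a convex one using order $\rho^{-(2d-2)}$ segments with $\rho^{-1}$ points each. Senapati and Blanchet [15] give sufficient numbers of nearest-neighbour constraints for convex least squares.

The closest lower bound is that of Belovs, Blais and Bommireddi [4] for nonadaptive queries on a grid. The idea of hiding the direction of nonconvexity comes from there. Our alternatives hide the position of a line as well as its direction. Sharing short segments among many long ones is familiar from multiscale detection [2].

### 1.4 Organization of the paper

Section 2 states the separation rates. Section 3 gives the lower bounds, and Section 4 constructs the optimal test. The longer proofs are in the Appendix.

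### 1.5 Notation

We identify a function with its vector of values at the design points, and a linear functional with its coefficient vector. Both $|\cdot|$ and $\|\cdot\|$ are Euclidean norms. The set $\mathcal V^r$ is the $r$-enlargement of $\mathcal V$ in the sup norm, and $\delta>0$ is fixed with $\mathcal V^{6\delta}\subset(0,1)^d$.

The class $\Sigma(s,L)$ consists of functions on $\Omega$ whose derivatives up to order $k=\lceil s\rceil-1$ are bounded by $L$, with those of order $k$ being $(s-k)$-Hölder with constant $L$. By Taylor's theorem, if $g\in\Sigma(s',L)$ with $0<s'\le2$, then

$$|\mathbb Eg(Z)-g(x)|\le Cr^{s'}\quad\text{whenever }\mathbb EZ=x,\ \ |Z-x|\le r. \tag{1}$$

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,s,L,\mathcal V$ and on $\alpha,C_0$ below.

## 2 Incomplete simplex tests: separation rates

### 2.1 Assumptions

Fix $d\ge2$, $s\ge1$, $L>0$ and $\alpha\in(0,1/2)$. We assume throughout:

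**(C1)** The $V_i$ are i.i.d. with a density between $1/C_0$ and $C_0$ on $\Omega$.

**(C2)** The $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of the design.

**Definition 2.1.** A *sampling plan* with budget $m$ is a set $\mathcal P$ of simplices with $\mathbb E|\mathcal P|\le m$. It is determined by the design and by auxiliary randomness independent of the data. A *monotone test* is a coordinatewise nondecreasing function $\phi\in[0,1]$ of $(w_\iota(Y))_{\iota\in\mathcal P}$ with $\mathbb E_0\phi\le\alpha$. This function may also depend on the design and the auxiliary randomness.

Adding a concave function to $f$ cannot increase $\phi$. Hence a monotone test has level $\alpha$ on the whole null, and affine functions are least favourable.

Let $\mathcal R(n,m)$ be the infimum of those $\rho$ for which some monotone test with budget $m$ has power at least $1-\alpha$ at every $f\in\Sigma(s,L)$ with $\Delta(f)\ge\rho$. Define $\mathcal R^{\rm all}(n)$ in the same way over all tests that have level $\alpha$ at every concave $f$.

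### 2.2 Main results

Set

$$\psi(N):=\begin{cases}N^{-2/5}\log N,& d=2,\ s\ge4,\\[2pt] (\log N/N)^{\frac{s}{2s+d}\wedge\frac2{d+3}},&\text{otherwise.}\end{cases}$$

**Theorem 2.2.** *Suppose that $d=2$ or $s\ne s_*$. For all sufficiently large $N:=n\wedge m$,*

$$\mathcal R(n,m)\asymp\psi(N)+m^{-\beta/(2d-2)}.$$

*If $d\ge3$ and $s=s_*$, the lower bound holds as stated, and the upper bound holds with $\psi(N)\log N$ in place of $\psi(N)$. The upper bounds are attained by a test that does not depend on $s$ or $L$.*

*Proof.* The lower bound follows from Theorem 3.2 and Lemma 3.3. The upper bound is proved in Section 4.3. ∎

Comparing the two terms gives the necessary budget.

**Corollary 2.3.** *Suppose that $d=2$ or $s\ne s_*$, and let $m=m_n\to\infty$. Then $\mathcal R(n,m)\asymp\mathcal R(n,\infty)$ if and only if*

$$m\gtrsim n\vee(n/\log n)^{\kappa_*},\qquad \kappa_*:=\frac{2d-2}{\beta}\Big(\frac s{2s+d}\wedge\frac2{d+3}\Big).$$

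| Smoothness | $\kappa_*$ | A budget of order $n$ suffices exactly when |
|---|---|---|
| $s=1$ | $(2d-2)/(d+2)$ | $d\le4$ |
| $s=2$ | $(2d-2)/(d+4)$ | $d\le6$ |
| $s>s_*$ | $(2d-2)/(d+3)$ | $d\le5$ |

We always have $\kappa_*<2$, and $\kappa_*\to2$ as $d\to\infty$ with $s$ fixed. So the dimension-free count $O(n^2)$ of [16] is enough for the best rate of a monotone test, and no smaller power of $n$ is enough in all dimensions.

**Theorem 2.4.** *If $s<s_*$, then $\mathcal R^{\rm all}(n)\asymp(\log n/n)^{s/(2s+d)}$. If $s>s_*$, then $\mathcal R^{\rm all}(n)\gtrsim n^{-2/(d+3)}$, and this order is attained for $d\ge3$.*

*Proof.* See Appendix C. ∎

### 2.3 Discussions

*The SILS test.* With a nonnegative localizing kernel, both statistics of [16] are nondecreasing in the sampled $w_\iota(Y)$. Calibrated at $f=0$, they are monotone tests. The bootstrap critical value depends on the responses, so that version is not literally covered by Definition 2.1. Theorem 3.2 still applies to its statistic.

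A larger budget alone would not make SILS optimal. Take a uniform design, a kernel that is even in its first coordinate, and $f(v)=v_1v_2$. Reflecting the first coordinate about a query point turns $f$ into $-f$ plus an affine function. Thus every SILS statistic with an interior window has mean zero, although $\Delta(f)>0$.

*Validity without smoothness.* If the null were restricted to $\Sigma(s,L)$, rejecting for large $\Delta(\hat f)$, with $\hat f$ the estimator of Appendix C, would achieve $(\log n/n)^{s/(2s+d)}$ for every $s$. Validity for all concave functions, which [16] emphasizes, therefore costs a power of $n$ when $s>s_*$.

*Scope.* The budget counts inequalities. We make no claim about the time needed to aggregate them, or about the running time of unrestricted algorithms.

## 3 Lower bounds

Fix a ball $B_0$ whose concentric double lies in $\mathcal V$. For $x_0\in B_0$, a unit vector $e$ and $h\in(0,1]$, write

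$$t=e\cdot(x-x_0),\qquad y=x-x_0-te,\qquad A(t)=d+1-t^2\in[1,d+1].$$

For $p\perp e$ put $\Phi_p(x):=2p\cdot y/h-|p|^2A(t)-t^2$. This is an affine function plus $(|p|^2-1)t^2$. Let $P=2$ if $s\le2$ and $P=\infty$ otherwise. For a small constant $c_1$, define

$$\Phi:=|y|^2+\max_{|p|\le P}\Phi_p,\qquad f:=-c_1h^\beta\Phi. \tag{2}$$

For $s>2$ this is simply $f=-c_1\{|y|^2/A(t)+h^2(|y|^2-t^2)\}$.

Call distinct points $z,v\in\Omega$ *aligned* if $|y(z)|\le C_2h$ and $|y(v)-y(z)|\le C_2h|v-z|$, where $C_2=C_2(d)$ is large.

**Lemma 3.1.**

1. *$f\in\Sigma(s,L)$ and $\Delta(f)\ge ch^\beta$.*
2. *There is a concave $g$ with $|f-g|\le Ch^\beta\,\mathbf 1\{|y|\le(d+1)h\}$.*
3. *For all $z,v\in\Omega$,*
$$\Phi(v)-\Phi(z)-\nabla\Phi(z)\cdot(v-z)\ge|v-z|^2\big(1-2\cdot\mathbf 1\{z,v\text{ aligned}\}\big).$$

*Proof.* See Appendix A.1. ∎

A *contrast* is a combination $u=\sum_\iota\mu_\iota w_\iota$ with all $\mu_\iota\ge0$.

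**Theorem 3.2.** *Let the design in $\Omega$ be arbitrary. Let $\mathcal W$ be a set of contrasts chosen without the responses, with $\mathbb E|\mathcal W|\le m$ and $m\ge1$. For each $\epsilon\in(0,1)$ there is a nonrandom $f\in\Sigma(s,L)$ such that*

$$\Delta(f)\ge c(\epsilon/m)^{\beta/(2d-2)},\qquad \mathbb P\{u(f)\le0\text{ for all }u\in\mathcal W\}\ge1-\epsilon.$$

*In particular, $\mathcal R(n,m)\gtrsim m^{-\beta/(2d-2)}$.*

*Proof.* In (2), draw $x_0$ uniformly from $B_0$ and, independently, $e$ uniformly from the sphere. Fix $z\ne v$. The second alignment condition depends only on $e$ and has probability $O(h^{d-1})$. Given $e$, the first also has probability $O(h^{d-1})$. So the pair is aligned with probability $O(h^{2d-2})$.

Fix the design and a nonzero contrast $u$. For each simplex in $u$ and each $j\ge1$, give the pair $(z,v)=(V_{i_0},V_{i_j})$ the weight $\mu_\iota\lambda_j|v-z|^2$. Multiply the inequality of Lemma 3.1(3) by $\mu_\iota\lambda_j$ and sum. The gradient terms cancel, so $u(f)>0$ forces the aligned pairs to carry more than half of the total weight. By Markov's inequality this has probability at most $Ch^{2d-2}$.

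Take $h=c(\epsilon/m)^{1/(2d-2)}$. A union bound and Fubini's theorem give a nonrandom pair $(x_0,e)$ with the required property.

Finally, apply this to $\mathcal W=\{w_\iota:\iota\in\mathcal P\}$. On the stated event a monotone test satisfies $\phi(f+\varepsilon)\le\phi(\varepsilon)$. Its power is thus at most $\alpha+\epsilon$, which is below $1-\alpha$ for small $\epsilon$. ∎

The same bound on the power holds for any test that has conditional level $\alpha$ whenever the inequalities in $\mathcal W$ are satisfied. Selecting among them with the help of the responses therefore does not remove the computational term.

**Lemma 3.3.** *For large $N$, $\mathcal R(n,m)\gtrsim\psi(N)$.*

*Proof.* See Appendix A.2. ∎

## 4 A multiscale simplex test

Throughout this section $N=n\wedge m$ is sufficiently large.

### 4.1 Sampling plan

Let $S$ consist of the first $\lfloor2^{-d-2}N\rfloor$ design points. Let $\eta=2^{-J}$ satisfy $\eta\le N^{-1/(d+1)}<2\eta$. Denote by $\mathcal E$ the event that every dyadic cube of side $\eta$ contains at least $|S|\eta^d/(2C_0)$ points of $S$. By Chernoff's bound, $\mathbb P(\mathcal E)\to1$. Outside $\mathcal E$ we use the empty plan and accept.

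Choose one point of $S$ in each such cube to form $H_\eta$. For each power of two $r\in[\eta,1]$, choose one point of $H_\eta$ in each dyadic cube of side $r$ to form $H_r$.

For $E\in\{S,H_\eta,H_r\}$, define a probability measure $K_{E,r}(x)$ on $E$ as follows. Let $Q$ be the dyadic cube of side $r$ containing $x$. Draw one point of $E$ uniformly from each cube $Q+r\omega$, $\omega\in\{\pm1\}^d$. These points lie one in each orthant about $x$, so their convex hull contains $x$. Take the convex weights of least norm that represent $x$, and average over the draws.

The measure $K_{E,r}(x)$ has mean $x$ and is supported within sup distance $2r$ of $x$. Its atoms are at most $1/\min_\omega|E\cap(Q+r\omega)|$.

Write $\langle x\rangle$ for the least power of two that is at least $x$. For a large $C_1=C_1(d)$ and $0\le j,k\le J$, put

$$h:=C_1m^{-1/(2d-2)}\vee J\eta,\qquad r_j:=\big\langle\eta\vee h2^{-j/(2d)}\big\rangle,\qquad R_k:=\Big\langle15\sum_{j=k}^Jr_j\Big\rangle.$$

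Then

$$R_k\lesssim h2^{-k/(2d)}+J\eta\lesssim h. \tag{3}$$

A *move* sends a point $p\in S$ to a probability measure $\mu$ on $S$ with mean $p$. Its functional is $g\mapsto\int g\,d\mu-g(p)$. We use the following moves, whenever the cubes involved lie in $\Omega$.

**(M1)** From $p\in S$ to $K_{H_\eta,\eta}(p)$, and from $p\in H_\eta$ to $K_{S,\eta}(p)$.

**(M2)** For each $r$, from $p\in H_\eta$ to $K_{H_r,r}(p)$, and from $p\in H_r$ to $K_{H_\eta,r}(p)$.

**(M3)** For each coordinate $i$ and $0\le j\le J$, from $p$ to $\frac12K_{H_\eta,\eta}(p+\xi)+\frac12K_{H_\eta,\eta}(p-\xi)$. Here $p\in H_{r_j}$, and $p_i$ is within $R_0$ of $2^{-j-1}\mathbb Z$. The vector $\xi$ has $\xi_i=2^{-j}$, and its other coordinates are multiples of $r_j$ of absolute value at most $2^{-j}+r_j$.

**Lemma 4.1.** *Almost surely on $\mathcal E$, there is a plan $\mathcal P$ with $|\mathcal P|\le m$ such that the functional of each of these moves is a nonnegative combination of $w_\iota$, $\iota\in\mathcal P$.*

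*Proof.* See Appendix B.1. ∎

### 4.2 Test statistic

For a univariate function $F$, let $\bar F_{k,\nu}$ be its average over the cell $I_{k,\nu}=[\nu2^{-k},(\nu+1)2^{-k}]$, and put

$$D_{k,\nu}(F):=\tfrac12(\bar F_{k,\nu-1}+\bar F_{k,\nu+1})-\bar F_{k,\nu}.$$

Write $I^*_{k,\nu}$ for the union of these three cells.

**Lemma 4.2.** *Let $0\le a<b\le1$ and $0<\lambda<1$. There are $\gamma_{k,\nu}\ge0$, vanishing unless $I^*_{k,\nu}\subset[a,b]$, such that $\sup_k\sum_\nu\gamma_{k,\nu}\le C$ and, for every continuous $F$,*

$$\lambda F(a)+(1-\lambda)F(b)-F(\lambda a+(1-\lambda)b)=\sum_{k\ge1}\sum_\nu\gamma_{k,\nu}D_{k,\nu}(F).$$

*Proof.* See Appendix B.2. ∎

Take distinct $a,b\in\Gamma:=\eta^2\mathbb Z^d\cap\mathcal V^\delta$. Let $i$ maximize $|b_i-a_i|$, and order the points so that $a_i<b_i$. Put

$$\theta=\frac{b-a}{b_i-a_i},\qquad x(\sigma)=a+(\sigma-a_i)\theta,\qquad F(\sigma)=f(x(\sigma)).$$

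Fix $1\le k\le J-2$, an index $\nu$ with $I^*_{k,\nu}\subset[a_i-\delta,b_i+\delta]$, and a power of two $t\in[\eta,\delta]$. Write $\ell=2^{-k}$. We construct a contrast that estimates $D_{k,\nu}(F)$ from a tube of width about $t$.

**A walk on the line.** A step of size $2^{-j}$ adds $\pm2^{-j}$ with a fresh fair sign. Start from $\sigma_0$, uniform on the odd multiples of $\eta$ in $I_{k,\nu}$.

1. For $j=J,\dots,k+1$, take a step of size $2^{-j}$ if the current value is an odd multiple of $2^{-j}$. This leads to an endpoint of $I_{k,\nu}$.
2. Take a step of size $\ell/2$. If it lands at the centre of $I_{k,\nu}$, take a step of size $\ell$. The walk is now at the centre of $I_{k,\nu-1}$ or $I_{k,\nu+1}$, with equal probabilities.
3. Take one step of each size $2^{-k-2},\dots,2^{-J}$, and call the final value $\sigma_1$.

Independently, let $U$ be uniform on $[-1,1]$ and let $T$ be uniform on $\{v\in[-t,t]^d:v_i=0\}$. When the walk is at $\sigma$, its *ideal position* is $X=x(\sigma+\eta U)+T$. Call the first and last ideal positions $X_0$ and $X_1$. Note that $\sigma_0+\eta U$ is uniform on $I_{k,\nu}$, and $\sigma_1+\eta U$ is uniform on $I_{k,\nu-1}\cup I_{k,\nu+1}$.

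**A walk on the design.** Draw $Z_0$ from $K_{S,\eta}(X_0)$, and apply $K_{H_\eta,\eta}$. For each step $\pm2^{-j}$ of the first walk, do the following.

1. Apply $K_{H_{r_j},r_j}$, reaching a point $p$.
2. Obtain $\xi$ from $2^{-j}\theta$ by rounding each coordinate other than the $i$th, randomly and without bias, to an adjacent multiple of $r_j$.
3. Draw the next position from $K_{H_\eta,\eta}(p\pm\xi)$, with the sign used by the first walk.

At the end, apply $K_{H_{R_k},R_k}$, $K_{H_\eta,R_k}$ and $K_{S,\eta}$ in turn, and call the result $Z_1$. With the design held fixed, define

$$u_{k,\nu,t}(g):=\mathbb Eg(Z_1)-\mathbb Eg(Z_0).$$

**Lemma 4.3.** *On $\mathcal E$, the functional $u=u_{k,\nu,t}$ is a nonnegative combination of $w_\iota$, $\iota\in\mathcal P$. Both $|Z_0-X_0|_\infty$ and $|Z_1-X_1|_\infty$ are at most $6R_k$, and*

$$\|u\|_1\le2,\qquad \|u\|^2\le2\|u\|_\infty\lesssim(N\ell t^{d-1})^{-1}.$$

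*If $f\in\Sigma(s,L)$ with $s\le4$, then $|u(f)-D_{k,\nu}(F)|\lesssim\ell^{s-\beta}t^\beta+R_k^\beta$.*

*Proof.* See Appendix B.3. ∎

Let $\mathcal U$ consist of these contrasts for all $a,b,k,\nu,t$. When $d=2$ we add further contrasts. Let $2^{-K_0}=\langle N^{-1/10}\rangle$ and $t_k=2^{k-2K_0}$. For each $a,b$ and each $\lambda\in\eta^2\mathbb Z\cap(0,1)$, include

$$\bar u:=\sum_{k\le K_0}\sum_\nu\gamma_{k,\nu}\,u_{k,\nu,t_k}, \tag{4}$$

with the coefficients of Lemma 4.2 for $(a_i,b_i,\lambda)$. Discard any zero contrasts. We have $\log|\mathcal U|\lesssim\log N$. The test rejects when

$$\max_{u\in\mathcal U}\frac{u(Y)}{\|u\|}>q:=\sqrt{2\log(|\mathcal U|/\alpha)}. \tag{5}$$

### 4.3 Size validity and power

**Lemma 4.4.** *Let $1\le\tau\le\log N$ and $\zeta\ge0$. On $\mathcal E$, suppose that $f\in\Sigma(s,L)$ and $u(f)\le\tau\|u\|+\zeta$ for all $u\in\mathcal U$. Then*

$$\Delta(f)\lesssim\Psi+m^{-\beta/(2d-2)}+\zeta\log N,$$

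*where*

$$\Psi=\begin{cases}N^{-2/5}(\log N+\tau\sqrt{\log N}),&d=2,\ s\ge4,\\ (\tau^2/N)^{2/(d+3)}\log N,&d\ge3,\ s=s_*,\\ (\tau^2/N)^{\frac s{2s+d}\wedge\frac2{d+3}},&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix B.4. ∎

*Proof of the upper bound in Theorem 2.2.* By Lemmas 4.1 and 4.3 and a Gaussian union bound, (5) is a monotone test with budget $m$. Let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of $N(0,1)$. Apply Lemma 4.4 with $\zeta=0$ and $\tau=q+z_{\alpha/2}\lesssim\sqrt{\log N}$.

If $\Delta(f)$ exceeds a large multiple of the claimed rate, then on $\mathcal E$ some $u\in\mathcal U$ has $u(f)>\tau\|u\|$. The power is then at least $1-\alpha/2-\mathbb P(\mathcal E^c)\ge1-\alpha$. ∎

**Remark 4.5.** Take $s=1$, $d\ge4$, $n=m$, $\tau=1$ and $\zeta=0$. Lemma 4.4 shows that order $\rho^{-(2d-2)}$ noiseless simplex inequalities force $\Delta(f)\le\rho$ on $\Sigma(1,L)$. On interior regions this saves a factor $\rho^{-1}$ over [12]. By Theorem 3.2 the exponent is optimal.

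## Appendix A: Proofs regarding the lower bounds

### A.1 Proof of Lemma 3.1

The maximizer $p(x)$ in (2) is the projection of $y/(hA(t))$ onto the ball of radius $P$. It is unique, so $\Phi$ is differentiable, with

$$\nabla\Phi=2y+2p(x)/h+2(|p(x)|^2-1)te.$$

(1) For $s>2$, the explicit formula shows that each derivative of $f$ is bounded uniformly in $h$. For $s\le2$, the map $p(\cdot)$ is bounded and $C/h$-Lipschitz. Hence $|\Phi|+|\nabla\Phi|\le C/h$ and

$$h^s|\nabla\Phi(x)-\nabla\Phi(x')|\le Ch^{s-1}\min\{1,|x-x'|/h\}\le C|x-x'|^{s-1}.$$

Thus $f\in\Sigma(s,L)$ for small $c_1$. On the line $y=0$ we have $f=c_1h^\beta t^2$, which gives the bound on $\Delta(f)$.

(2) The function $\tilde\Phi=|y|^2+\max_{1\le|p|\le P}\Phi_p$ is convex. It equals $\Phi$ when $|y|\ge hA(t)$. Elsewhere,

$$\Phi-\tilde\Phi=A(t)\{1-|y|/(hA(t))\}^2\le d+1.$$

Take $g=-c_1h^\beta\tilde\Phi$.

(3) Put $p=p(z)$, $t'=t(v)-t(z)$ and $y'=y(v)-y(z)$. The left side equals

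$$G+(|p|^2-1)t'^2+|y'|^2,\qquad G:=\max_{|p'|\le P}\Phi_{p'}(v)-\Phi_p(v)\ge0.$$

This is always at least $-|v-z|^2$. Suppose it is less than $|v-z|^2=t'^2+|y'|^2$. Then $t'\ne0$, $|p|<\sqrt2$ and $G<2t'^2$. Since $|p|<P$, we have $y(z)=hA(t(z))p$, and so $|y(z)|\le Ch$.

Let $W=y(v)/h-A(t(v))p$. Every $\pi\perp e$ with $|\pi|\le1/2$ satisfies $|p+\pi|<2$, and hence

$$2\pi\cdot W-A(t(v))|\pi|^2=\Phi_{p+\pi}(v)-\Phi_p(v)\le G<2t'^2.$$

Choose $\pi$ in the direction of $W$ with $|\pi|=|t'|/(2\sqrt d)$. This gives $|W|\le3\sqrt d\,|t'|$. Finally,

$$y'/h=W+p\{A(t(v))-A(t(z))\},$$

so $|y'|\le Ch|t'|$. The pair is aligned. ∎

### A.2 Proof of Lemma 3.3

A test $\phi$ with budget $m$ uses the responses in a set $I$ that is independent of the errors and satisfies $\mathbb E|I|\le(d+2)N$. We use a standard second moment argument [10].

Put $\epsilon=(1-2\alpha)/3$. Let $\varphi_1,\dots,\varphi_M$ be functions with disjoint supports, possibly random but independent of everything else. Suppose that

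$$Q:=\sup_x\frac1M\sum_j\mathbb E\varphi_j(x)^2\le\frac{\epsilon\log M}{2(d+2)N}. \tag{6}$$

Call $j$ good if $\sum_{i\in I}\varphi_j(V_i)^2\le\frac12\log M$. By Markov's inequality, the expected fraction of indices that are not good is at most $\epsilon$.

Condition on everything except the errors. Under $f=0$, the likelihood ratios $L_j$ of $\varphi_j$, based on the responses in $I$, are independent with mean one. The good ones have variance at most $M^{1/2}$, so

$$\mathbb E_0\Big|M^{-1}\sum_{j\text{ good}}(L_j-1)\Big|\le M^{-1/4}.$$

Therefore the average power against the $\varphi_j$ is at most $\alpha+\epsilon+M^{-1/4}$, which is below $1-\alpha$ for large $M$. For a monotone test, the same holds against $g_j+\varphi_j$ with any concave $g_j$. We apply this three times.

*Bumps.* Let $\varphi$ be smooth and supported in the unit ball, with $\varphi(0)=1$. Place $M\asymp r^{-d}$ disjoint translates of $-c_1r^s\varphi(\cdot/r)$ in $\mathcal V$, and take $g_j=0$. Each lies in $\Sigma(s,L)$ and has $\Delta\gtrsim r^s$. Since $Q\lesssim r^{2s+d}$, condition (6) holds for $r=c(\log N/N)^{1/(2s+d)}$.

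*Tubes, for $s>2$.* Use (2) with $M\asymp h^{-(d-1)}$ disjoint parallel tubes, and let $\varphi_j=f_j-g_j$ as in Lemma 3.1(2). Then $\Delta(f_j)\gtrsim h^2$ and $Q\lesssim h^{d+3}$. Condition (6) holds for $h=c(\log N/N)^{1/(d+3)}$.

*The case $d=2$, $s\ge4$.* Write $(t,y)=x-x_0$ and $r=h^{1/s}$, and define

$$\Theta:=\frac{y^2}{3-t^2}-h^2\log(t^2+r^2)=\max_{p\in\mathbb R}\{2py-3p^2+\chi_p(t^2)\},$$

where $\chi_p(\sigma)=p^2\sigma-h^2\log(\sigma+r^2)$. The $k$th derivative of the logarithmic term is $O(h^2r^{-k})$ for $k\ge1$, so $f=-c_1\Theta\in\Sigma(s,L)$. Restricting to $y=0$ gives $\Delta(f)\gtrsim h^2\log(1/h)$ for $x_0\in B_0$ and small $h$.

For $p\ne0$, the convex function $\chi_p$ is minimized on $[0,\infty)$ at $\sigma_p=(h^2/p^2-r^2)_+$. Thus $\chi_p(t^2\vee\sigma_p)$ is convex and nondecreasing in $t^2$, and hence convex in $t$. It follows that

$$\tilde\Theta:=\sup_{p\ne0}\{2py-3p^2+\chi_p(t^2\vee\sigma_p)\}$$

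is convex. Taking $p=y/(3-t^2)$ gives, for $y\ne0$,

$$0\le\Theta-\tilde\Theta\le h^2\log_+\frac{9h^2}{y^2(t^2+r^2)}.$$

The difference vanishes for $|y|>3h/r$, and the integral of its square is at most

$$Ch^5\int_{-1}^1(t^2+r^2)^{-1/2}\,dt\lesssim h^5\log(1/h).$$

Put $\omega=7h/r$. Take $M\asymp1/\omega$ centres $x_0+(0,j\omega)$ in $B_0$, where $x_0$ is uniform on a rectangle of fixed width and height $\omega$. Use the corresponding $g_j=-c_1\tilde\Theta_j$ and $\varphi_j=f_j-g_j$, whose supports are disjoint. A uniformly chosen centre has bounded density, so $Q\lesssim h^5\log(1/h)$.

Since $\log M\asymp\log(1/h)$, condition (6) holds for $h=cN^{-1/5}$. Then $\Delta(f_j)\gtrsim N^{-2/5}\log N$. ∎

## Appendix B: Proofs regarding the multiscale test

### B.1 Proof of Lemma 4.1

Consider a move from $p$ to a measure with $k$ support points. The probability vectors on these points with mean $p$ form a polytope of dimension less than $k$. By Carathéodory's theorem, the measure is a mixture of at most $k$ vertices.

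Each vertex has affinely independent support. The design is almost surely in general position, so a vertex either is the point mass at $p$ or defines a simplex with interior point $p$. The move therefore costs at most $k$ simplices.

The moves (M1) cost at most $2^{d+1}|S|\le N/2$ in total. The moves (M2) cost $O(J\eta^{-d})=o(N)$.

Each move (M3) costs $O(1)$. The levels with $2^{-j}\le r_j$ have $O(1)$ choices of $\xi$, so together they cost $O(J\eta^{-d})$. At any other level there are $O(2^jR_0r_j^{-d})$ choices of $p$ and $O((2^{-j}/r_j)^{d-1})$ choices of $\xi$. That level costs

$$O\big(2^{-j(d-2)}R_0\,r_j^{-(2d-1)}\big).$$

For $d\ge3$, by (3), this is $O(h^{-(2d-2)}2^{-j(d-3+1/(2d))})$. The sum over $j$ is at most $m/4$ when $C_1$ is large. For $d=2$ we have $h=J\eta$ for large $N$, and the sum is $O(J^2\eta^{-2})=o(N)$. The total cost is at most $m$. ∎

### B.2 Proof of Lemma 4.2

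Let $z=\lambda a+(1-\lambda)b$ and

$$G(\sigma)=\min\{\lambda(\sigma-a),(1-\lambda)(b-\sigma)\}.$$

This function is concave and 1-Lipschitz, with its only kink at $z$. Let $c_{k,\nu}$ be the value of $G$ at the centre of $I_{k,\nu}$ if $I^*_{k,\nu}\subset[a,b]$, and zero otherwise. Summation by parts gives

$$\Lambda_k:=2^{k+1}\sum_\nu c_{k,\nu}D_{k,\nu}(F)=\sum_\nu2^k(c_{k,\nu-1}-2c_{k,\nu}+c_{k,\nu+1})\bar F_{k,\nu}.$$

The weights on the right are bounded, and they vanish except at $O(1)$ cells next to $a$, $z$ and $b$. For large $k$, their sums over these three groups telescope to $\lambda$, $-1$ and $1-\lambda$. Hence $\Lambda_k$ converges to the left side of the claimed identity. Also $\Lambda_0=0$.

Direct expansion gives the refinement rule of quadratic splines [5]:

$$2D_{k,\nu}=D_{k+1,2\nu-1}+3D_{k+1,2\nu}+3D_{k+1,2\nu+1}+D_{k+1,2\nu+2}.$$

Therefore

$$\Lambda_{k+1}-\Lambda_k=\sum_\mu\gamma_{k+1,\mu}D_{k+1,\mu}(F),\qquad \gamma_{k+1,\mu}:=2^{k+2}(c_{k+1,\mu}-\tilde c_\mu).$$

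Here $\tilde c_\mu$ is the linear interpolant of the values $c_{k,\nu}$, placed at the centres of their cells, evaluated at the centre $\sigma$ of $I_{k+1,\mu}$.

Write $\ell=2^{-k}$. If $\tilde c_\mu\ne0$, one of the two interpolation nodes lies in $[a+3\ell/2,b-3\ell/2]$. Then both nodes lie in $[a,b]$, and $\sigma\in[a+3\ell/4,b-3\ell/4]$. By concavity, $\tilde c_\mu\le G(\sigma)=c_{k+1,\mu}$. So $\gamma_{k+1,\mu}\ge0$, and it vanishes unless $I^*_{k+1,\mu}\subset[a,b]$.

Finally, $c_{k+1,\mu}-\tilde c_\mu$ vanishes unless $\sigma$ is within $3\ell$ of $a$, $z$ or $b$. There it is $O(\ell)$, because $G$ is 1-Lipschitz and $G(a)=G(b)=0$. Thus $\sum_\mu\gamma_{k+1,\mu}\le C$. ∎

### B.3 Proof of Lemma 4.3

*Distance between the walks.* After the first two draws, the position $Z$ of the design walk satisfies $|Z-X|_\infty\le4\eta$. A step of size $2^{-j}$ increases this distance by at most $2r_j+r_j+2\eta\le5r_j$. There are at most two steps of each size. So, before the last three moves,

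$$|Z-X|_\infty\le4\eta+10\sum_{j=k}^Jr_j\le R_k-\eta.$$

The last three moves add at most $4R_k+2\eta$, which proves the bound $6R_k$. The ideal positions lie in $\mathcal V^{3\delta}$ and $R_0\to0$, so all cubes used lie in $\mathcal V^{5\delta}$.

*Validity.* Every step of size $2^{-j}$ starts from a multiple of $2^{-j-1}$. By the preceding bound, the $i$th coordinate of the corresponding point $p$ is within $R_0$ of that multiple. The sign is fair and independent of the past. Hence, given the past and $\xi$, each transition after $Z_0$ is one of (M1)–(M3). Telescoping shows that $u$ is a nonnegative combination of their functionals, and Lemma 4.1 applies.

*Variance.* Condition on $U$, $T$ and the whole first walk. The last two kernels give each point probability at most

$$C\,(\eta/R_k)^d\,(N\eta^d)^{-1}=C/(NR_k^d).$$

A point can be reached only if it is within sup distance $6R_k$ of $X_1$. The density of $X_1$ is at most $(\ell t^{d-1})^{-1}$. So the atoms of $Z_1$ are $O((N\ell t^{d-1})^{-1})$. The same argument applies to $Z_0$, with $\eta$ in place of $R_k$. The norm bounds follow because $u$ is the difference of these two laws.

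*Bias.* Under the same conditioning, every draw and every rounding is unbiased. Thus $Z_0$ and $Z_1$ have conditional means $X_0$ and $X_1$. By (1),

$$u(f)=\mathbb E\,D(T)+O(R_k^\beta),\qquad D(v):=D_{k,\nu}\big(f(x(\cdot)+v)\big).$$

If $s\le2$, then (1) gives $\mathbb ED(T)=D(0)+O(t^s)$. If $2<s\le4$, each second derivative of $D$ is an average of second differences, with step $\ell\theta$, of a second derivative of $f$. By (1) it is $O(\ell^{s-2})$. Hence $\mathbb ED(T)=D(0)+O(\ell^{s-2}t^2)$. ∎

### B.4 Proof of Lemma 4.4

Replacing $s$ by $s\wedge4$ changes only constants, so assume $s\le4$. Since $f$ is Lipschitz, at a cost of $O(\eta^2)$ we may restrict the supremum defining $\Delta(f)$ to $a,b\in\Gamma$ and $\lambda\in\eta^2\mathbb Z$. Fix such a triple, with $a\ne b$ and $0<\lambda<1$.

Put $\ell_*=(\tau^2/N)^{1/(2s+d)}$ and $2^{-K}=\langle\ell_*\rangle$. Then $K\le J-2$.

*Step 1: scales $k\le K$.* By Lemma 4.3 and the hypothesis, whenever $u_{k,\nu,t}$ is defined,

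$$D_{k,\nu}(F)\lesssim\tau(N\ell t^{d-1})^{-1/2}+\ell^{s-\beta}t^\beta+R_k^\beta+\zeta.$$

The first two terms are equal when $t^{2\beta+d-1}=\tau^2N^{-1}\ell^{-1-2(s-\beta)}$. For $\ell_*\le\ell\le1$ this value lies in $[N^{-1/(d+1)},\ell_*]$, so $\langle t\rangle$ is an available width. We obtain

$$D_{k,\nu}(F)\le\epsilon_k:=C\{\ell_*^s(\ell/\ell_*)^\chi+R_k^\beta+\zeta\},\qquad \chi:=\frac{(s-\beta)(d-1)-\beta}{2\beta+d-1}.$$

The exponent $\chi$ has the sign of $s-s_*$.

*Step 2: scales $k>K$.* We claim that

$$D_{k,\nu}(F)\lesssim2^{K-k}\epsilon_K\quad\text{whenever }I^*_{k,\nu}\subset[a_i,b_i]. \tag{7}$$

For $s\le2$ this follows from $D_{k,\nu}(F)\lesssim2^{-ks}$.

For $s>2$, the quantity $2\cdot4^kD_{k,\nu}(F)$ is the mean of $F''$ under a symmetric probability measure on $I^*_{k,\nu}$. Given $\sigma\in[a_i,b_i]$, mix two neighbouring measures of level $K$ so that the mixture has mean $\sigma$. Both are covered by Step 1, because $\ell_*\to0$. Applying (1) to $F''$ gives

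$$F''(\sigma)\lesssim4^K\epsilon_K+2^{-K(s-2)}\lesssim4^K\epsilon_K,$$

which implies (7).

*Step 3: summation.* By Lemma 4.2, the violation at the chosen triple is at most $C\sum_{k\le K}\epsilon_k$. The first terms of the $\epsilon_k$ sum to:

- $O(\ell_*^s)$ if $s<s_*$;
- $O(\ell_*^s\log N)$ if $s=s_*$;
- $O(\ell_*^{s-\chi})=O((\tau^2/N)^{2/(d+3)})$ if $s>s_*$.

By (3),

$$\sum_kR_k^\beta\lesssim m^{-\beta/(2d-2)}+J^3\eta^\beta.$$

The last term, like the discretization cost $\eta^2$, is $o(\Psi)$, because $\frac\beta{d+1}>\frac s{2s+d}\wedge\frac2{d+3}$. This proves the lemma except when $d=2$ and $s=4$.

*Step 4: $d=2$ and $s=4$.* Here $K\le K_0$ and $R_0\lesssim J\eta=o(N^{-1/5})$. By (7), the scales $k>K_0$ contribute

$$O(\epsilon_K)=O(\tau N^{-2/5}+\zeta)$$

to the sum in Lemma 4.2. Since $2^{-k}t_k\asymp N^{-1/5}$, Lemma 4.3 shows that the remaining scales contribute at most $\bar u(f)+CN^{-2/5}\log N$.

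Let $u$ and $u'$ be contrasts in (4) at levels $k\le k'$. Then $\|u'\|_\infty\lesssim N^{-4/5}$. The $i$th coordinates of the support of $u'$ lie in an interval of length $O(2^{-k'})$. The two laws defining $u$ give that slab probability $O(2^{k-k'})$, by the distance bound in Lemma 4.3. Hence

$$|u\cdot u'|\lesssim N^{-4/5}2^{k-k'},\qquad\text{and so}\qquad \|\bar u\|^2\lesssim N^{-4/5}\log N.$$

The hypothesis $\bar u(f)\le\tau\|\bar u\|+\zeta$ completes the proof. ∎

## Appendix C: Proof of Theorem 2.4

For $s<s_*$, the upper bound follows from Theorem 2.2. The bump argument of Appendix A.2 does not use monotonicity, so it gives the lower bound.

Let $s>s_*$, and take $f$ and $g$ from Lemma 3.1. By (C1) and (C2), the Kullback–Leibler divergence between the two laws of the data is $O(nh^{d+3})$. Take $h=cn^{-1/(d+3)}$. By Pinsker's inequality, any test of level $\alpha$ at $g$ has power less than $1-\alpha$ at $f$, while $\Delta(f)\gtrsim n^{-2/(d+3)}$.

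For the upper bound with $d\ge3$, we select a contrast by sample splitting [6]. Construct $\mathcal U$ from the first half of the design, with $m=n^2$. Stone's theorem [17] gives, under (C1) and (C2), an estimator $\hat f$ based on the second half such that

$$\inf_{f\in\Sigma(s,L)}\mathbb P_f\Big\{\sup_{\mathcal V^{5\delta}}|\hat f-f|\le e_n\Big\}\to1,\qquad e_n:=C(\log n/n)^{s/(2s+d)}.$$

Let $\hat u$ maximize $\{u(\hat f)-2e_n\}/\|u\|$ over $\mathcal U$, and reject when $\hat u(Y)>z_{\alpha/2}\|\hat u\|$. The contrast $\hat u$ is independent of the errors in the first half. So the test has level $\alpha$ at every concave $f$.

Apply Lemma 4.4 with $\tau=2z_{\alpha/2}\ge1$ and $\zeta=4e_n$. Since $s>s_*$, we have $e_n\log n=o(n^{-2/(d+3)})$. Thus, if $\Delta(f)\ge Cn^{-2/(d+3)}$, then on $\mathcal E$ some $u\in\mathcal U$ has $u(f)>\tau\|u\|+4e_n$. All the contrasts have $\ell_1$ norm at most 2, so on the event in Stone's theorem,

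$$\frac{\hat u(f)}{\|\hat u\|}\ge\frac{\hat u(\hat f)-2e_n}{\|\hat u\|}\ge\frac{u(f)-4e_n}{\|u\|}>2z_{\alpha/2}.$$

The power is therefore at least $1-\alpha/2-o(1)$. ∎
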